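# Exact $L_1$ Inverse Integer Programming Is Lattice-Hard on Random Instances Whose Forward Problems Are Easy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inverse 0-1 programs with $n$ variables and a fixed number of packing constraints. Let the matrix and the target objective be uniformly random, and let the observed solution select a fixed half of the variables and meet the constraints with equality. Then the forward problem and the $L_\infty$ inverse problem can be solved in expected polynomial time. We prove that no always-correct algorithm does this for the $L_1$ inverse problem, unless the length of a shortest lattice vector can be approximated within a polynomial factor in randomized polynomial time. If learning with errors (LWE) is exponentially hard, even expected time $2^{o(n/\log n)}$ is impossible. Assuming LWE is hard, the exact $L_1$ problem also has no polynomial-time algorithm in the bounded-density smoothed model. This holds with one constraint, independently drawn data, and error probability $1/3$.

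*Keywords:* Inverse optimization, Integer programming, Average-case complexity, Smoothed analysis, Lattices.

## 1. Introduction

An inverse integer program starts from a feasible solution $x^0$ and a target objective $c^0$. It asks for the objective nearest to $c^0$ among the *inverse-feasible* ones, those under which $x^0$ is optimal. The *forward* problem is to optimize $c^0$ itself.

Ahuja and Orlin [1] showed that a polynomial-time forward algorithm yields a polynomial-time inverse algorithm under the $L_1$ and $L_\infty$ norms. In the worst case, then, inverting a problem does not make it harder. Schaefer [21] and Lamperski and Schaefer [12] used superadditive duality to write inverse integer and mixed-integer programs as linear programs (LPs) of exponential size. Wang [23] and Bodur, Chan and Zhu [6] gave cutting-plane methods that call a forward solver repeatedly. The hardness results of Roland, Figueira and De Smet [20] and Bulut and Ralphs [9] concern the worst case, where the forward problem is hard too.

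On typical data, forward problems with few constraints are easy. Beier and Vöcking [4, 5] solved random and smoothed knapsack problems in expected polynomial time, and a bound of Moitra and O'Donnell [16] covers any fixed number of constraints. One might hope to combine these results with [1] and avoid the exponential size in [12] on typical data. We show that, under standard lattice assumptions, this is possible for the $L_\infty$ norm and impossible for the $L_1$ norm. We know of no earlier average-case separation between an inverse integer program and its forward problem.

We prove two lower bounds for 0-1 programs under the $L_1$ norm.

* **Uniform data** (Theorem 6 and Corollary 7). Let the matrix be uniformly random with a fixed number of rows, all tight at $x^0$, and let the target be at distance $\Omega(n)$ from the inverse-feasible region. Then no polynomial-time algorithm that never errs finds the exact inverse value on even an inverse-polynomial fraction of matrices. This holds even if the algorithm chooses $x^0$ and the target itself, with target entries in $[n^{-2},1]$.
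* **Smoothed data** (Theorem 8 and Corollary 9). Let there be one row, and let all data, including the right-hand side, be drawn independently from adversarial densities of polynomial height. Then exact solution is hard even with error probability $1/3$. If LWE is exponentially hard, accuracy $2^{-(\log n)^{1+\eta}}$ is already unattainable in polynomial time, for every fixed $\eta>0$.

Both bounds concern exact or very accurate solution. In the first setting we also prove that, with high probability, inverting the LP relaxation gives the correct value up to $2^{-\Omega(n)}$ (Theorem 5). A hidden period in the constraint coefficients makes this gap much larger. An inverse solver must therefore detect hidden periods, and doing so solves lattice problems.

The link between hidden periods and lattices is due to Ajtai and Dwork [2] and Regev [18]. Our encoding by digits follows [8, 18]. Vafa and Vaikuntanathan [22] proved the related result that random number partitioning is lattice-hard. Our structural argument combines a Fourier estimate in the style of [7, 10] with the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [14].

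Section 2 contains definitions and preliminary results. Section 3 analyzes the inverse problem for a random matrix, and Section 4 proves the lower bounds.

## 2. Definitions and Preliminary Results

Let $A\in\mathbb R_+^{m\times n}$ have columns $a_j$, let $S=\{x\in\{0,1\}^n: Ax\le b\}$, and let $x^0\in S$. The inverse-feasible region is

$$D^*=\{c\in\mathbb R^n_+ : c^Tx\le c^Tx^0\text{ for all }x\in S\}.$$

Given a target $c^0\ge0$ and weights $v\ge0$, the *inverse value* is

$$z=\min_{c\in D^*}\sum_{j} v_j|c_j-c^0_j|. \tag{1}$$

This is the $L_1$ problem of [12], with no continuous variables and with the bounds $x_j\le1$ written as constraints. The $L_\infty$ inverse problem minimizes $\|c-c^0\|_\infty$ over $D^*$.

Throughout, $m$ is fixed, all other dimensions are sufficiently large, and logarithms are binary. Random data are drawn as real numbers and rounded up to multiples of $2^{-4n}$. Our reductions sample real numbers to polynomially many bits, and we suppress the resulting exponentially small statistical errors.

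An array is *uniform* if its entries are drawn independently and uniformly from $[0,1]$. It is *$\phi$-smooth* if its entries are drawn independently, each from its own density on $[0,n]$ bounded by $\phi$. Up to scaling, this is the bounded-density model of [4]. A *$\phi$-smooth instance* has $(A,b,c^0,v)$ $\phi$-smooth and a fixed $x^0$ that is always feasible.

**Proposition 1.** *Let $A$ be $\phi$-smooth, let $(x^0,c^0)$ be independent of $A$, and let $b\ge Ax^0$ be arbitrary. The forward problem and the $L_\infty$ inverse problem can be solved exactly in expected time polynomial in $\phi$ and the input length.*

*Proof.* We use dynamic programming as in [17]. Order the binary vectors by $(c^0)^Tx$, breaking ties lexicographically. Let $S_{i,\ell}$ consist of the binary vectors that differ from $x^0$ in exactly $\ell$ coordinates, all among the first $i$. Call $x\in S_{i,\ell}$ *efficient* if no higher $x'\in S_{i,\ell}$ has $Ax'\le Ax$.

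Resetting coordinate $i$ of an efficient point to $x^0_i$ gives an efficient point of $S_{i-1,\ell}$ or $S_{i-1,\ell-1}$. Hence each list of efficient points is obtained from two earlier lists by discarding dominated candidates. For $N$ candidates this takes $O(N\log^m N)$ comparisons [11], and $N\le2^n$.

Moitra and O'Donnell [16] proved the following bound. Consider any subset of $\{0,1\}^n$ with one fixed ranking and $m$ linear objectives, whose coefficients are independent with densities on $[-1,1]$ bounded by $\phi'$. The expected number of Pareto optima is $O((\phi')^{m(m+1)/2}n^{2m})$.

This bounds the expected list sizes for the unrounded matrix, with $\phi'=n\phi$. Rounding changes a comparison only if some row has inner product at most $n2^{-4n}$ in absolute value with a nonzero vector in $\{0,\pm1\}^n$. That event has probability at most $2mn\phi\,3^n2^{-4n}$, so it adds at most $2mn\phi$ to each expected size.

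The final lists give

$$\zeta_\ell=\max\{(c^0)^T(x-x^0):x\in S,\ \|x-x^0\|_1=\ell\}$$

and a maximizer, for every $\ell$ that occurs. This solves the forward problem.

Let $t=\max\{0,\max_{\ell\ge1}\zeta_\ell/\ell\}$. Every $c\in D^*$ satisfies $\ell\|c-c^0\|_\infty\ge\zeta_\ell$, so the $L_\infty$ value is at least $t$. Conversely, $x^0$ is optimal for $c^0+t(2x^0-\mathbf 1)$. Since $A\ge0$, it remains optimal when the negative entries of this vector are replaced by zero. $\square$

We call an instance *tight* if $b=Ax^0$ and all entries of $c^0$ and $v$ lie in $[n^{-2},1]$. For a tight instance and $\lambda\in\mathbb R^m_+$, define

$$c^\lambda_j=\begin{cases}\min\{c^0_j,\lambda^Ta_j\},&x^0_j=0,\\ \max\{c^0_j,\lambda^Ta_j\},&x^0_j=1,\end{cases}\qquad r_j(\lambda)=|c^\lambda_j-c^0_j|.$$

Then $c^\lambda\in D^*$, because

$$(c^\lambda)^T(x-x^0)\le\lambda^TA(x-x^0)\le0\quad\text{for all }x\in S. \tag{2}$$

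By LP duality, the inverse value of the LP relaxation is

$$\bar z=\min_{\lambda\ge0}\sum_jv_jr_j(\lambda)=\max\{(c^0)^Tu: Au\le0,\ x^0+u\in[0,1]^n,\ |u_j|\le v_j\ \forall j\}. \tag{3}$$

In particular, $z\le\bar z\le n$.

We use two lattice problems, each with a fixed parameter $K\ge3$. To *solve* one means to answer correctly with probability at least $2/3$.

* **GapSVP$_K$.** Given a basis of a rational lattice in $\mathbb R^d$, decide whether its shortest nonzero vector has length at most $1$ or more than $d^K$.
* **LWE$_K$.** Given a prime $q\in[d^K,2d^K]$ and independent samples $(u,w)\in\mathbb Z_q^d\times\mathbb Z_q$, decide whether the samples are uniform or *planted*. In the planted case $u$ is uniform and $w=s^Tu+e$. Here $s\in[-d,d]^d$ is a fixed integer vector, and $e$ has a fixed distribution on the integers in $[-d,d]$.

The best known algorithms for both problems take time $2^{\Theta(d)}$. By [3, 19], a polynomial-time algorithm for LWE$_K$ would give a polynomial-time quantum algorithm for GapSVP$_{K+1}$. We say that LWE$_K$ is *exponentially hard* if, for some $\varepsilon>0$, it cannot be solved in time $O(2^{\varepsilon d})$.

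Let $\|y\|_{\mathbb Z}$ denote the distance from $y$ to the nearest integer. If $Y$ is uniform on an interval of length $L$, then covering that interval by unit intervals gives

$$\Pr[\|Y\|_{\mathbb Z}\le\eta]\le2\eta(1+1/L). \tag{4}$$

A distribution on $[0,1)$ is *$(H,\beta)$-periodic* if some integer $1\le h\le H$ satisfies $\|h\theta\|_{\mathbb Z}\le\beta$ for almost every sample $\theta$.

**Proposition 2.** *From an input to either lattice problem, one can generate independent, identically distributed numbers in $[0,1)$, in polynomial time each, with the following properties.*

*(a) For LWE$_K$, they are uniform in the uniform case. In the planted case they are $(q^{d+1},2d^{2-K})$-periodic and have density at most $q$.*

*(b) For GapSVP$_K$, up to statistical distance $2^{-\Omega(d)}$ per sample, they are uniform in the long case and $(2^{3d^2},2d^{2-K})$-periodic in the short case.*

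*Proof.* Given digits $g\in\{0,\dots,q-1\}^D$, draw $\theta$ uniformly among the numbers in $[0,1)$ whose base-$q$ expansion begins with $g$. If $g$ is uniform, so is $\theta$.

Let $t\in\mathbb Z^D$ satisfy $0<\|t\|_1<q$, and put $h=|\sum_jt_jq^{j-1}|$. Then $h<q^D$. Also $h\neq0$, because $q$ does not divide the first nonzero $t_j$. The fractional part of $q^{j-1}\theta$ is within $1/q$ of $g_j/q$, so

$$\|h\theta\|_{\mathbb Z}\le\|t^Tg/q\|_{\mathbb Z}+\|t\|_1/q. \tag{5}$$

(a) Take $g=(u,w)$ and $t=(-s,1)$. In the planted case, (5) is at most $(d+d^2+1)/q\le2d^{2-K}$. Each digit string has probability at most $q^{-d}$ and occupies an interval of length $q^{-d-1}$, which gives the density bound.

(b) Compute an LLL-reduced basis $B$ [13]. Draw $y\in\mathbb R^d$ with density proportional to $\exp(-\pi\|y\|_2^2/\sigma^2)$, where $\sigma=d^{1/2-K}$. Put $\xi=B^Ty\bmod1$, $q=8^d$ and $g=\lfloor q\xi\rfloor$.

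By [15, Lemmas 3.2 and 4.1], $\xi$ is within statistical distance $2^{-d}$ of uniform whenever all nonzero lattice vectors have length at least $\sqrt d/\sigma$. This covers the long case.

In the short case, let $Bt$ be a shortest nonzero vector. The Gram–Schmidt coefficients of $B$ are at most $1/2$ in absolute value, and each Gram–Schmidt vector has length at least $2^{-d/2}\|Bt\|_2$. Hence $|t_i|\le2^{d/2}+\frac12\sum_{j>i}|t_j|$, which gives $\|t\|_1\le4^d$. Moreover,

$$\|t^T\xi\|_{\mathbb Z}\le|(Bt)^Ty|\le\sigma\sqrt d,$$

except with probability $2e^{-\pi d}$. Thus (5) is at most $d^{1-K}+2^{1-d}\le2d^{2-K}$. $\square$

## 3. Characterizing the Inverse Value for a Random Matrix

In Lemma 3 and Proposition 4, the entries of $A$ are drawn independently, each uniformly from $[0,1]$ or from $[1,2]$. They are then rounded within that interval with error at most $2^{-4n}$.

The lemma holds simultaneously for all large sets of columns. This will allow $x^0$ and $c^0$ to depend on $A$.

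**Lemma 3.** *For every $\delta\in(0,1)$ there is $\gamma\in(0,1]$ such that the following holds with probability at least $1-2^{-n}$. For every $k\in\{0,1,2\}^n$ with at least $\delta n$ nonzero entries, there are signs $\epsilon_j\in\{\pm1\}$ with $\|\sum_j\epsilon_jk_ja_j\|_\infty\le2^{-\gamma n}$.*

*Proof.* Choose $\eta>0$ with $(20m\eta)^{\delta/2}\le2^{-m-3}$, and let

$$R=\{t\in\mathbb R^m: 1/(16m)\le\|t\|_\infty\le2^n\}.$$

Write $\tilde a_j$ for the unrounded columns, and fix $t\in R$. Condition on all entries of $\tilde a_j$ except the one at a coordinate where $|t_i|$ is largest. Then (4) gives $\Pr[\|4t^T\tilde a_j\|_{\mathbb Z}\le2\eta]\le20m\eta$. The probability that this event occurs for at least $\delta n/2$ columns is at most

$$2^n(20m\eta)^{\delta n/2}\le2^{-(m+2)n}.$$

The set $R$ has an $\eta/(16m)$-net in the maximum norm with $O(2^{mn})$ points. Moving to the nearest net point changes $4t^Ta_j$ by at most $\eta/2$, and so does rounding the column. By a union bound, with probability at least $1-2^{-n}$,

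$$\text{for all }t\in R,\text{ fewer than }\delta n/2\text{ columns have }\|4t^Ta_j\|_{\mathbb Z}\le\eta. \tag{6}$$

Assume (6), fix $k$, and let $X=\sum_j\epsilon_jk_ja_j$ for independent uniform signs. Its characteristic function is

$$\chi(t)=\mathbb E\,e^{2\pi\mathrm i\,t^TX}=\prod_j\cos(2\pi k_jt^Ta_j).$$

If $k_j\ne0$ and $\|4t^Ta_j\|_{\mathbb Z}>\eta$, the $j$th factor has absolute value at most $\cos(\pi\eta/2)\le e^{-\eta^2}$. Hence $|\chi|\le e^{-\eta^2\delta n/2}$ on $R$.

Put $\kappa=2^{-\gamma n}$. Fourier inversion gives

$$\mathbb E\prod_{i=1}^m\max\{0,1-|X_i|/\kappa\}=\int\chi(t)\mu(t)\,dt,\qquad\mu(t)=\prod_{i=1}^m\kappa\Big(\frac{\sin\pi\kappa t_i}{\pi\kappa t_i}\Big)^2, \tag{7}$$

and $\mu$ is a probability density.

For $\|t\|_\infty\le1/(16m)$, every factor of $\chi$ is nonnegative. For $\|t\|_\infty\le1/n$, we have $\chi(t)=1-O(1/n)\ge1/2$ and $\mu(t)\ge\kappa^m/2$. The set $\|t\|_\infty>2^n$ has $\mu$-measure at most $m2^{-n}/\kappa$. Therefore (7) is at least

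$$\tfrac12(\kappa/n)^m-e^{-\eta^2\delta n/2}-m2^{-n}/\kappa.$$

This is positive for small enough $\gamma$, so some choice of signs has $\|X\|_\infty<\kappa$. $\square$

For $p\in[0,1]^n$, let $\psi(p)=\sum_j\min\{p_j,1-p_j\}$ be its $L_1$ distance to the nearest binary vector. Where $\psi$ is large, the integer hull and the LP relaxation agree up to an exponentially small error, for every right-hand side.

**Proposition 4.** *For every $\delta\in(0,1)$ there is $\gamma\in(0,1]$ such that the following holds with probability at least $1-2^{-n}$. Every $p\in[0,1]^n$ with $\psi(p)\ge\delta n$ is a convex combination of binary vectors $x$ with $\|A(x-p)\|_\infty\le2^{-\gamma n}$.*

*Proof.* Assume the conclusion of Lemma 3 for $\delta/2$, and put $\kappa=2^{-\gamma n}$. Let $Q$ be a product of intervals $[0,\frac12]$ and $[\frac12,1]$ that contains $p$. Since $\psi$ is affine on $Q$, the set

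$$\{y\in Q: Ay=Ap,\ \psi(y)=\psi(p)\}$$

is a polytope containing $p$. It suffices to prove the claim for each of its vertices $y$.

At most $m+1$ coordinates of $y$ lie outside $\{0,\frac12,1\}$, so at least $2\delta n-m-1$ coordinates equal $\frac12$. Among these, choose disjoint sets $U_1,U_2,U_3$, each of size at least $\delta n/2$.

Suppose first that $y\in2^{-J}\mathbb Z^n$ for some $J\ge3$. We round $y$ in steps $i=J,\dots,1$. At step $i$ the current point $y'$ lies in $2^{-i}\mathbb Z^n$. Set

$$k_j=\begin{cases}1,&2^iy'_j\text{ is odd},\\2,&2^iy'_j\text{ is even and }j\in U_{\min\{i,3\}},\\0,&\text{otherwise}.\end{cases}$$

The vector $k$ is nonzero throughout $U_{\min\{i,3\}}$, so Lemma 3 supplies signs $\epsilon_j$. Move to one of the two points $y'\pm2^{-i}(\epsilon_jk_j)_j$, each with probability $\frac12$. The new point lies in $2^{1-i}\mathbb Z^n$, and $Ay'$ changes by at most $2^{-i}\kappa$ in the maximum norm.

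The new point also lies in $[0,1]^n$:

* A coordinate with $k_j=1$ moves to an adjacent multiple of $2^{1-i}$.
* During the steps $i\ge3$, a coordinate in $U_3$ moves from $\frac12$ by at most $\sum_{i\ge3}2^{1-i}=\frac12$ in total.
* A coordinate in $U_2$ stays at $\frac12$ until step 2, when it moves to $0$ or $1$.
* A coordinate in $U_1$ stays at $\frac12$ until step 1, when $k_j=1$.

The final point $x$ is binary, $\mathbb Ex=y$, and $\|A(x-y)\|_\infty\le\kappa$.

For general $y$, apply this to dyadic points that converge to $y$ and agree with it on $U_1\cup U_2\cup U_3$. There are finitely many binary vectors, so the claim passes to the limit. $\square$

**Theorem 5.** *For every $\delta\in(0,1)$ there is $\gamma\in(0,1]$ such that a uniform matrix $A$ has the following property with probability $1-2^{-\Omega(n)}$. Every tight instance with matrix $A$ and $\bar z\ge\delta n$ satisfies*

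$$\bar z-2^{-\gamma n}\le z\le\bar z.$$

*Proof.* Apply Proposition 4 with $\delta/4$. Let $\kappa$ be the resulting error bound, and put $\tau=\sqrt\kappa$. Except with probability $mn\tau$, all entries of $A$ are at least $\tau$.

Let $u$ attain the maximum in (3), and put $p=x^0+u/2$. Then $Ap\le b$ and

$$\psi(p)=\|u\|_1/2\ge\bar z/2\ge\delta n/2.$$

In particular $\|p\|_1\ge1$, so $Ap\ge\tau\mathbf 1$. The point $p'=(1-\tau)p$ therefore satisfies $Ap'\le b-\kappa\mathbf 1$ and $\psi(p')\ge\delta n/4$. By Proposition 4, $p'\in\operatorname{conv}S$.

Let $u'=2(p'-x^0)=u-2\tau p$, and let $c$ attain (1). Then $c^Tu'\le0$ and $|u'_j|\le(1+2\tau n^2)v_j$. Hence

$$(1+2\tau n^2)z\ge(c^0-c)^Tu'\ge\bar z-2\tau n.$$

Since $z\le n$, we obtain $z\ge\bar z-4\tau n^3$, and $\tau$ is exponentially small. $\square$

## 4. Separating the Inverse and Forward Problems

Our first lower bound lets the algorithm choose everything except the matrix.

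**Theorem 6.** *Fix $\delta\in(0,1)$ and an integer $k\ge1$, and put $K=2k+9$. There is $\gamma>0$ with the following property. Suppose that a randomized algorithm with running time $T(n)$ satisfies both conditions below.*

*(i) On every matrix $A$, it either gives up or returns a tight instance with matrix $A$, together with a number $\tilde z\ge\delta n$ such that $|\tilde z-z|\le2^{-\gamma n}$.*

*(ii) On a uniform matrix, it answers with probability at least $n^{-k}$, for all large $n$.*

*Then GapSVP$_K$ and LWE$_K$ can be solved in time polynomial in $d$ and $T(n)$, where $n=O(d^2)$ for the former and $n=O(d\log d)$ for the latter.*

*Proof.* Take $\gamma$ from Theorem 5 applied with $\delta/2$, and put

$$\varepsilon=2^{-\gamma n},\qquad H=2^{\gamma n/2},\qquad\beta=n^{-k-3}.$$

We build a test that distinguishes uniform samples from $(H,\beta/2)$-periodic ones.

Choose a row $\ell$ and a column $i$ uniformly at random. Fill row $\ell$ of $A$, except for $A_{\ell i}$, with $n-1$ samples. Fill all other entries with fresh uniform numbers, round, and run the algorithm. If it answers, compute $\bar z$ and a minimizer $\lambda$ in (3) by a deterministic method. Accept if the algorithm answers and

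$$\tilde z\ge\bar z-2\varepsilon,\qquad r_i(\lambda)\ge\delta/2,\qquad\lambda_\ell\ge1/(mn^2). \tag{8}$$

**Case 1: The samples are uniform.** Then $A$ is uniform and independent of $(\ell,i)$. With probability at least $n^{-k}/2$, the algorithm answers and the conclusion of Theorem 5 holds. In that event $\bar z\ge z\ge\delta n/2$, so $\tilde z\ge\bar z-2\varepsilon$. By (3), some column $j$ has $r_j(\lambda)\ge\delta/2$.

We also have $\|\lambda\|_1\ge n^{-2}$. Otherwise $\lambda^Ta_j<c^0_j$ for every $j$, and near $\lambda$ the function minimized in (3) equals

$$\sum_{j:\,x^0_j=0}v_j(c^0_j-\lambda^Ta_j).$$

This sum is nonempty because $\bar z>0$. It decreases strictly as $\lambda$ increases, which contradicts minimality.

Thus at least one of the $mn$ choices of $(\ell,i)$ satisfies (8). The test accepts with probability at least $n^{-k-1}/(2m)$.

**Case 2: The samples are periodic.** Let $h\le H$ be the corresponding integer. After rounding, $\|hA_{\ell j}\|_{\mathbb Z}\le\beta$ for all $j\ne i$. By (4), except with probability $12n\beta$,

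$$\|hA_{\ell i}\|_{\mathbb Z}\ge2n\beta. \tag{9}$$

We show that the test rejects whenever (9) holds. Let $x\in S$ have $x_i\ne x^0_i$. Then $h\,(A(x-x^0))_\ell$ is at distance at least $n\beta$ from every integer. Since $A(x-x^0)\le0$, it follows that $(A(x-x^0))_\ell\le-n\beta/H$. By (2),

$$(c^\lambda)^T(x-x^0)\le-\lambda_\ell n\beta/H.$$

We may therefore move coordinate $i$ of $c^\lambda$ toward $c^0_i$ by $\min\{r_i(\lambda),\lambda_\ell n\beta/H\}$ and remain in $D^*$. The constraints with $x_i=x^0_i$ are unaffected by this move. If the last two conditions of (8) hold, then

$$z\le\bar z-n^{-2}\min\Big\{\frac\delta2,\frac{\beta}{mnH}\Big\}<\bar z-3\varepsilon.$$

By (i), the first condition of (8) then fails. Hence the test accepts with probability at most $12n^{-k-2}$.

Repeat the test $\lceil n^{k+3/2}\rceil$ times, and answer "uniform" if any run accepts. In both cases the answer is correct with probability $1-o(1)$.

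Finally, apply Proposition 2. Take $n=\lceil6d^2/\gamma\rceil$ for GapSVP$_K$ and $n=\lceil2(d+1)(\log q)/\gamma\rceil$ for LWE$_K$. In either case $h\le H$. Since $n=O(d^2)$, we also have $2d^{2-K}\le\beta/2$. Only polynomially many samples are used, so the statistical errors in Proposition 2(b) are negligible. $\square$

**Corollary 7.** *Let $A$ and $c^0$ be independent and uniform. Let $x^0$ be the vector whose first $\lfloor n/2\rfloor$ entries are one and whose other entries are zero, and let $b=Ax^0$ and $v=\mathbf 1$.*

*(a) The forward problem and the $L_\infty$ inverse problem can be solved in expected polynomial time.*

*(b) No always-correct algorithm computes $z$ in expected polynomial time, unless GapSVP$_{11}$ can be solved in randomized polynomial time.*

*(c) If LWE$_{11}$ is exponentially hard, no always-correct algorithm computes $z$ in expected time $2^{o(n/\log n)}$.*

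*Proof.* Part (a) is Proposition 1.

For (b) and (c), form $\lfloor n/2\rfloor$ disjoint pairs $(i,j)$ with $x^0_i=1$ and $x^0_j=0$. Independently, each pair satisfies $a_j\le a_i$ and $c^0_j\ge c^0_i+\frac12$ with probability at least $2^{-m-3}$. For such a pair, exchanging $i$ for $j$ is feasible. Hence $c_j\le c_i$ on $D^*$, and the pair contributes at least $\frac12$ to (1).

Thus, with probability $1-o(1)$, the instance is tight and $z\ge2^{-m-6}n$. Run a proposed algorithm for twice a bound on its expected time. Give up if it has not finished or if either property fails. This procedure satisfies the hypotheses of Theorem 6 with $k=1$. For (c), use the time bound $2^{\varepsilon n/\log n}$ with $\varepsilon>0$ arbitrarily small. $\square$

The requirement that the algorithm never errs cannot be dropped from Theorem 6, because by Theorem 5 the guess $\bar z$ is usually accurate. In the smoothed model we can drop both this requirement and the condition $b=Ax^0$. The reason is that the periodic distributions of Proposition 2(a) are themselves smooth.

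**Theorem 8.** *There is a constant $C$ with the following property. Let $n\ge Cd\log d$. Suppose that a randomized algorithm runs in time $T$ and, on every $2d^5$-smooth instance with one row and $n$ variables, returns $z$ to within $d^{-Cd}$ with probability at least $2/3$. Then LWE$_5$ in dimension $d$ can be solved in time polynomial in $n$ and $T$.*

*Proof.* Take $\gamma$ from Proposition 4 with $m=1$ and $\delta=1/20$. Put

$$N=\lceil2(d+1)(\log q)/\gamma\rceil,\qquad\kappa=2^{-\gamma N}.$$

Choose $C$ so that $N+1\le Cd\log d$. Then the algorithm has accuracy at least as fine as $\kappa$.

Obtain $\theta_1,\dots,\theta_N$ from Proposition 2(a). Index the variables by $0,\dots,n-1$, let $x^0$ select only variable $0$, and set $a_j=1+\theta_j$ for $1\le j\le N$. Draw the remaining data independently and uniformly from these intervals:

| Datum | Interval |
|---|---|
| $b$ | $[N/4,\ N/4+1/4]$ |
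| $a_0$ | $[N/4-1/2,\ N/4-1/4]$ |
| $a_j$ for $j>N$ | $[n-1,\ n]$ |
| every $c^0_j$, and $v_j$ for $j\ge1$ | $[1,\ 2]$ |
| $v_0$ | $[17,\ 18]$ |

This instance is $2d^5$-smooth in both the uniform and the planted case.

Variables $j>N$ vanish on $S$, so they contribute nothing to (1). Variable $0$ cannot be selected together with any other. Below, all sums run over $1\le j\le N$. The conditions defining $D^*$ are $c\ge0$ and

$$\sum c_jx_j\le c_0\quad\text{for all }x\in S'=\Big\{x\in\{0,1\}^N:\sum a_jx_j\le b\Big\}. \tag{10}$$

Put

$$\rho=\frac1b\sum v_ja_j\in[3,16],\qquad\hat z=\sum v_jc^0_j-\rho c^0_0.$$

**Case 1: The samples are uniform.** Let $p_j=(1-\kappa)v_j/\rho$. Then $p\in[1/20,2/3]^N$ and $\sum a_jp_j\le b-\kappa$. By Proposition 4, $p\in\operatorname{conv}S'$ with probability $1-o(1)$.

In that event, (10) gives $\sum v_jc_j\le\rho'c_0$ on $D^*$, where

$$\rho'=\rho/(1-\kappa)\le\rho+32\kappa\le v_0.$$

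For an optimal $c$, therefore,

$$z\ge v_0|c_0-c^0_0|+\sum v_jc^0_j-\rho'c_0\ge\sum v_jc^0_j-\rho'c^0_0\ge\hat z-64\kappa.$$

**Case 2: The samples are planted.** Since $N=O(d\log d)$, we have $2d^{-3}\le N^{-2}/2$. Hence some positive integer $h\le q^{d+1}\le\kappa^{-1/2}$ satisfies $\|ha_j\|_{\mathbb Z}\le N^{-2}$ for $1\le j\le N$, after rounding. By (4), $\|hb\|_{\mathbb Z}\ge2/N$ with probability $1-O(1/N)$.

In that event, every $x\in S'$ has $\|h(b-\sum a_jx_j)\|_{\mathbb Z}\ge1/N$. Thus $\sum a_jx_j\le b-\omega$, where $\omega=1/(Nh)$. It follows that

$$c_0=c^0_0,\qquad c_j=\frac{c^0_0a_j}{b-\omega}\quad(1\le j\le N)$$

satisfies (10). Also $c_j\le1\le c^0_j$ for these $j$. Therefore

$$z\le\sum v_jc^0_j-\frac{\rho c^0_0\,b}{b-\omega}\le\hat z-\frac\omega N\le\hat z-\frac{\sqrt\kappa}{N^2}<\hat z-66\kappa.$$

Answer "uniform" if the algorithm returns at least $\hat z-65\kappa$. This is correct with probability at least $2/3-o(1)$ in both cases. A majority vote over a constant number of runs solves LWE$_5$. $\square$

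**Corollary 9.** *Consider $\phi$-smooth instances with one row, and randomized algorithms that run in time polynomial in $n$ and $\phi$ and succeed with probability at least $2/3$ on every such instance.*

*(a) Such algorithms exist for the forward problem and the $L_\infty$ inverse problem.*

*(b) None computes $z$ exactly, unless LWE$_5$ can be solved in randomized polynomial time.*

*(c) If LWE$_5$ is exponentially hard, none computes $z$ to within $2^{-(\log n)^{1+\eta}}$, for any fixed $\eta>0$.*

*Proof.* Part (a) follows from Proposition 1 and Markov's inequality. For (b), take $n=\lceil Cd\log d\rceil$ in Theorem 8. For (c), take $\log n=\lceil(Cd\log d)^{1/(1+\eta)}\rceil$. Then the accuracy is at least as fine as $d^{-Cd}$, and $n=2^{o(d)}$. $\square$

After the data are scaled to integers, the formulation of [12] has size $2^{O(n)}$ on the instances of Corollary 7. Any method that constructs and solves an exact LP formulation is an always-correct algorithm. If LWE$_{11}$ is exponentially hard, no such method runs in expected time $2^{o(n/\log n)}$ on these instances, although their forward problems are easy.

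We have not settled the case of a uniform matrix with an independent right-hand side, where $x^0$ typically leaves some slack. It also remains open whether exact solution on the instances of Corollary 7 is hard for algorithms that may err.

## References

[1] Ahuja, R.K., Orlin, J.B.: Inverse optimization. *Operations Research* 49(5), 771–783. (2001).

[2] Ajtai, M., Dwork, C.: A public-key cryptosystem with worst-case/average-case equivalence. *Proceedings of STOC*, 284–293. (1997).

[3] Applebaum, B., Cash, D., Peikert, C., Sahai, A.: Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *Proceedings of CRYPTO*, 595–618. (2009).

[4] Beier, R., Vöcking, B.: Random knapsack in expected polynomial time. *Journal of Computer and System Sciences* 69(3), 306–329. (2004).

[5] Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35(4), 855–881. (2006).

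[6] Bodur, M., Chan, T.C.Y., Zhu, I.Y.: Inverse mixed integer optimization: Polyhedral insights and trust region methods. *INFORMS Journal on Computing* 34(3), 1471–1488. (2022).

[7] Borst, S., Dadush, D., Mikulincer, D.: Integrality gaps for random integer programs via discrepancy. *Proceedings of SODA*. (2023).

[8] Brakerski, Z., Langlois, A., Peikert, C., Regev, O., Stehlé, D.: Classical hardness of learning with errors. *Proceedings of STOC*, 575–584. (2013).

[9] Bulut, A., Ralphs, T.K.: On the complexity of inverse mixed integer linear optimization. *SIAM Journal on Optimization* 31(4), 3014–3043. (2021).

[10] Karmarkar, N., Karp, R.M., Lueker, G.S., Odlyzko, A.M.: Probabilistic analysis of optimum partitioning. *Journal of Applied Probability* 23(3), 626–645. (1986).

[11] Kung, H.T., Luccio, F., Preparata, F.P.: On finding the maxima of a set of vectors. *Journal of the ACM* 22(4), 469–476. (1975).

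[12] Lamperski, J.B., Schaefer, A.J.: A polyhedral characterization of the inverse-feasible region of a mixed-integer program. *Operations Research Letters* 43(6), 575–578. (2015).

[13] Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. *Mathematische Annalen* 261, 515–534. (1982).

[14] Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7(2), 151–160. (1986).

[15] Micciancio, D., Regev, O.: Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing* 37(1), 267–302. (2007).

[16] Moitra, A., O'Donnell, R.: Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing* 41(5), 1266–1284. (2012).

[17] Nemhauser, G.L., Ullmann, Z.: Discrete dynamic programming and capital allocation. *Management Science* 15(9), 494–505. (1969).

[18] Regev, O.: New lattice-based cryptographic constructions. *Journal of the ACM* 51(6), 899–942. (2004).

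[19] Regev, O.: On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56(6), Article 34. (2009).

[20] Roland, J., Figueira, J.R., De Smet, Y.: The inverse {0,1}-knapsack problem: Theory, algorithms and computational experiments. *Discrete Optimization* 10(2), 181–192. (2013).

[21] Schaefer, A.J.: Inverse integer programming. *Optimization Letters* 3(4), 483–489. (2009).

[22] Vafa, N., Vaikuntanathan, V.: Symmetric perceptrons, number partitioning and lattices. *Proceedings of STOC*. (2025).

[23] Wang, L.: Cutting plane algorithms for the inverse mixed integer linear programming problem. *Operations Research Letters* 37(2), 114–116. (2009).
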